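# The Price of Unbiased Samples in Reward-Free Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel confidence intervals are narrow when the sampling locations do not depend on the observed transitions. To obtain such samples online, Kayal, Vakili, Toni and Bernacchia (2025) store one transition per episode, and state that this costs only a factor of the horizon $H$. We ask: *what does discarding really cost, and can it be avoided?* We prove upper and lower bounds showing that, with bonus multiplier $\beta$, the worst-case error of their algorithm contains a factor $\exp(\tilde\Theta(H^2/\beta))$. At the prescribed multiplier, it needs $\exp(\Omega(H^{2/3}))$ episodes on MDPs with 28 states, whichever planner is used. The published online guarantee is therefore false. It becomes true when the multiplier is increased by a factor of $H$, and tuning cannot improve the resulting rate beyond logarithmic factors. Storing every transition is no remedy: uncertainty-driven exploration then biases its own regression, and loses the square root of the information gain.

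## 1 INTRODUCTION

In reward-free reinforcement learning (RL), an agent explores a Markov decision process (MDP) before it knows its task, and later plans from the stored data (Jin et al., 2020). With linear or kernel models, the standard explorer is optimistic value iteration driven by regression uncertainty (Wang et al., 2020; Qiu et al., 2021). Its sampling locations depend on the transitions it has seen. Confidence intervals for such data are wider by a factor $\sqrt{\Gamma(N)}$, where $\Gamma$ is the maximum information gain. This makes the guarantees empty for rough kernels.

Kayal et al. (2025) proposed a way around the problem. Each episode is devoted to one step, and only the transition at that step is stored. They state that, with a multiplier $\beta=\tilde O(H)$, running $NH$ episodes gives a policy with error

$$\tilde O\big(H^3\sqrt{\Gamma(N)/N}\big).\tag{1}$$

This paper studies the following question: *How much does an optimistic explorer lose by discarding transitions, and how much by keeping them?*

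We first show that discarding can be exponentially costly, even when every confidence interval is valid. An episode that targets step $m$ can be lured to an overestimated state at step $m-1$. It observes the transition that refutes the estimate, and throws it away. Only episodes that target step $m-1$ could make the correction, but they can be lured in turn to a slightly rarer state at step $m-2$. We construct an MDP in which the algorithm creates and sustains such a chain (Theorem 1).

We then prove an upper bound with the same exponent up to a logarithmic factor (Theorem 2). It recovers (1) at $\beta=\tilde\Theta(H^2)$. Theorem 3 shows that (1) is the limit of what tuning $\beta$ can achieve.

Finally, we consider keeping all transitions. It is known that specially built adaptive designs defeat narrow confidence intervals (Lattimore, 2023; Hu and Simchi-Levi, 2026b). We show that the standard reward-free explorer produces such a design by itself, in an MDP whose transitions are fair coin flips (Theorem 4).

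| Stored per episode | Multiplier | Worst-case behavior |
|---|---|---|
| One transition | As prescribed | Needs $\exp(\Omega(H^{2/3}))$ episodes |
| One transition | $H\le\beta\le H^2$ | Error amplified by $\exp(\tilde\Theta(H^2/\beta))$, up to polynomial factors |
| One transition | Best choice | Error $\tilde\Theta(H^3\sqrt{\Gamma(N)/N})$ |
| All transitions | $\beta\lesssim\sqrt{N/\Gamma(N)}$ | Error $\tilde\Omega(\Gamma(N)/\sqrt N)$ at $H=3$ |

Section 2 gives the setting, Section 3 the algorithms, and Section 4 the results. Related work and all proofs are in the appendices.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Episodic MDP and Reward-Free Framework

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $P_h$, and rewards $r_h:\mathcal Z\to[0,1]$, where $\mathcal Z=\mathcal S\times\mathcal A$. We write $[P_hV](z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s')$. All episodes begin at a fixed state $s_1$. This is the most favorable case for an online explorer, which cannot learn about initial states it is never shown.

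The explorer builds a dataset $\mathcal D_{h,N}$ of $N$ transitions for each step $h$. The planner then receives the rewards and returns a policy $\pi$. Its error is $\mathrm{Gap}=V_1^\star(s_1)-V_1^\pi(s_1)$.

### 2.2 Kernel Ridge Regression

Let $k$ be a kernel on $\mathcal Z$ with $k(z,z)\le1$, and let $\tau>0$. For $\mathcal D_{h,n}=\{(z_i,s_i')\}_{i\le n}$, let $\mathbf K$ be the Gram matrix and $\mathbf k(z)=(k(z,z_i))_i$. Define

$$[\hat P_{h,n}V](z)=\mathbf k(z)^\top(\mathbf K+\tau^2I)^{-1}(V(s_i'))_i,\qquad \sigma_{h,n}^2(z)=k(z,z)-\mathbf k(z)^\top(\mathbf K+\tau^2I)^{-1}\mathbf k(z).$$

The maximum information gain is $\Gamma(n)=\sup_{z_1,\dots,z_n}\frac12\log\det(I+\tau^{-2}\mathbf K)$. A kernel of rank $K$ has $\Gamma(n)\le\frac K2\log(1+n/\tau^2)$.

Kayal et al. make three assumptions.

- **(A1)** $\|P_h(s'|\cdot)\|_{\mathcal H_k}\le1$ for all $h$ and $s'$.
- **(A2)** Functions in a ball of $\mathcal H_k$ can be discretized to accuracy $1/n$ on a grid of size polynomial in $n$.
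- **(A3)** The optimistic value functions have norm $O(H)$ in the RKHS of a second kernel on $\mathcal S$. This kernel has bounded eigenfunctions and polynomial eigendecay.

**Definition 1.** An instance is *simple* if it has at most 28 states, has finitely many actions, and satisfies (A1).

A simple instance satisfies (A2) with $\mathcal Z$ as the grid. The grid size enters the confidence width only through a logarithm. It also satisfies (A3), since every $V:\mathcal S\to[0,H]$ has norm at most $6H$ for the Kronecker kernel.

A dataset is *unbiased* if, given all its locations $z_i$, the next states are independent with laws $P_h(\cdot|z_i)$. Let $\mathcal E(\beta_0)$ be the event that

$$|\hat P_{h,n}V-P_hV|\le\beta_0\,\sigma_{h,n}$$

on $\mathcal Z$, for all $h$, all $n\le N$, and all value functions $V$ computed by the algorithms.

Under (A1)–(A3) and for unbiased datasets, Corollary 1 of Kayal et al. gives $\Pr[\mathcal E(\beta_0)]\ge1-\delta$ with $\beta_0=O(H\sqrt{\log(NH/\delta)})$. The constant depends on $\tau$ and on the assumptions. Their bound has an extra additive term $O(\beta_0/\sqrt n)$. It is absorbed here because $\sigma_{h,n}^2(z)\ge\tau^2k(z,z)/(\tau^2+n)$ and $k(z,z)\ge\|\mathbf 1\|_{\mathcal H_k}^{-2}$.

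## 3 ALGORITHM DESCRIPTION

Let $\Pi$ denote projection onto $[0,H]$. Both phases use the same multiplier $\beta$.

### 3.1 Planning Phase

The *optimistic planner* sets $V_{H+1}=0$ and computes

$$Q_h=\Pi[r_h+\hat P_{h,N}V_{h+1}+\beta\sigma_{h,N}],\qquad V_h=\max_aQ_h(\cdot,a).$$

It returns a greedy policy.

### 3.2 Exploration Phase

Given the datasets $\mathcal D_{h,n}$ and a *target* $m\le H$, set $V_{m+1}=0$ and

$$Q_h=\Pi[\hat P_{h,n}V_{h+1}+\beta\sigma_{h,n}],\qquad V_h=\max_aQ_h(\cdot,a),\qquad h=m,\dots,1.\tag{2}$$

**KeepOne** is Algorithm 3 of Kayal et al. In round $n+1$, for each target $m$, it runs a greedy policy for (2) for $m$ steps and stores only the transition at step $m$. It performs $N$ rounds. Under a fixed tie-breaking rule its datasets are unbiased, because targets $1,\dots,m$ never use the next states stored at step $m$.

**KeepAll** runs $N$ episodes with target $H$ and stores every transition. This is the explorer of Wang et al. (2020) and Qiu et al. (2021), up to a rescaling of $\beta$ and a truncation of the bonus. Neither change affects our proof.

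Our lower bounds hold for every tie-breaking rule. We draw any random tie-breaks before the episode, so each episode uses a deterministic Markov policy.

## 4 ANALYSIS OF THE SAMPLE COMPLEXITY

Throughout, $L=H\log(3N)$.

### 4.1 The Cost of Discarding

**Theorem 1.** *There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$, $\tau\in[1/H,H]$, $\beta\in[1,H^2]$, $N\ge1$ and $K\ge L^{45}$. There are two simple instances with $K$ actions, the same rewards, and the same kernel of rank $K+7$, such that after KeepOne every planner satisfies*

$$\mathrm{Gap}\ \ge\ L^{-45}\min\left\{1,\ \exp\Big(\tfrac1{15}\min\Big\{H,\frac{H^2}{\beta}\Big\}\Big)\sqrt{\frac KN}\right\}$$

*with probability at least $0.45$ on one of them. This holds even if the planner is shown the discarded transitions.*

**Proof sketch.** The agent waits at a hub and chooses when to exit. Exiting at step $h$ leads with probability $q_h$ to a state $y$ that has never been stored. Regression predicts that $y$ leads to itself with probability $\omega\asymp H/\beta$, whereas it really leads to a sink. A visit to $y$ just before the target step thus appears $1+\omega$ times as valuable as a visit at the target step. With $q_{h+1}=(1+\omega/2)q_h$, every target exits one step too early, and $y$ is never stored. The probabilities $q_h$ start near the noise level and grow geometrically. Most of the proof shows that the algorithm reaches this regime from empty data and never leaves it.

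**Corollary 1.** *Fix $C_0,\tau>0$ and $\delta\in(0,1)$, and let $\beta=C_0\frac H\tau\sqrt{\log(NH/\delta)}$. There is $c>0$ such that the following holds for all large $H$, all $N\le\exp(cH^{2/3})$, and every planner. Some simple instance, with $H^{O(1)}$ actions and $\Gamma(N)\le H^{O(1)}$, has $\mathrm{Gap}\ge H^{-90}$ after KeepOne with probability at least $0.45$.*

**Remark 1.** This is the multiplier prescribed in Theorem 3 of Kayal et al. At $N=\lfloor\exp(cH^{2/3})\rfloor$, the bound (1) is $\exp(-\Omega(H^{2/3}))$, so it fails for every choice of $C_0$. We refer to the bound displayed after their theorem, since one term in the theorem itself lacks a factor $1/N$. The flaw is in Steps 9b and 10b of their proof. There the elliptical potential lemma is applied to pairs visited before the target step, which are never stored.

**Theorem 2.** *Let $\beta\ge2\beta_0$, and run KeepOne followed by the optimistic planner. With probability at least $\Pr[\mathcal E(\beta_0)]-\delta$,*

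$$\mathrm{Gap}\le2\exp\Big(\frac{3H\beta_0}{\beta}\Big)\,H\beta\left(\sqrt{\frac{2\Gamma(N)}{N\log(1+\tau^{-2})}}+\sqrt{\frac{2\log(H/\delta)}N}\right).$$

**Remark 2.** Since $\beta_0=\tilde O(H)$, the exponents in Theorems 1 and 2 differ by a factor $O(\sqrt{\log(NH/\delta)})$. Taking $\beta=H\beta_0$ gives (1) under (A1)–(A3). When $\Gamma(N)=\tilde O(N^{1/p})$, this restores the sample complexity of $\tilde O\big(H(H^3/\epsilon)^{2+2/(p-1)}\big)$ episodes.

**Theorem 3.** *Fix $\tau$. Let $H$ be large, $K\ge L^{45}$, and $KH^6L^{90}\le N\le e^{H^2}$. For every $1\le\beta\le\sqrt{N/K}/(H\tau)$, there is a simple instance with kernel rank at most $K+7$ on which KeepOne and the optimistic planner have*

$$\mathrm{Gap}\ge\frac{c\,H^3}{\log H}\sqrt{\frac KN}$$

*with probability at least $0.45$. Here $c>0$ depends only on $\tau$.*

With a generative model, Theorem 2 of Kayal et al. gives error $\tilde O(H^2\sqrt{\Gamma(N)/N})$. Thus, at the same number of stored transitions, the best-tuned KeepOne still loses a factor of $H$ in accuracy, up to logarithms.

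### 4.2 The Cost of Keeping Everything

**Theorem 4.** *Fix $\tau>0$ and $p\in[2,3)$. For all large $N$, there is a simple instance with two states, $H=3$, Mercer eigenvalues $O(j^{-p})$ and $\Gamma(N)=\tilde O(N^{1/p})$, with the following property. For every $0<\beta\le N^{(p-1)/(2p)}$, KeepAll and the optimistic planner have*

$$\mathrm{Gap}\ge N^{1/p-1/2}/\log^8N$$

*with probability at least $0.9$.*

**Proof sketch.** Actions come in pairs with opposite signs and almost equal uncertainty. Within a pair, the explorer prefers the sign that has more often led to the uncertain next state. Its signs therefore follow the noise. These correlations add up across pairs and corrupt the prediction for one further action.

**Remark 3.** At $p=2$, the error of KeepAll is at least $1/\log^8N$. On the same instance, Theorem 2 gives KeepOne an error of $\tilde O(N^{-1/4})$. The bias that motivated discarding is therefore a property of the algorithm itself.

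## 5 CONCLUSION

Discarding transitions removes a real bias from reward-free exploration, but it also stops the explorer from correcting its own mistakes. The resulting amplification is $\exp(\tilde\Theta(H^2/\beta))$. A bonus $H$ times wider than the confidence interval removes it, and yields the best rate available by tuning.

Our lower bounds concern these two explorers and are not minimax bounds. They use finite-rank kernels that depend on the parameters, and their polynomial factors are not optimized. We do not know whether the same failures occur for a fixed Matérn kernel.

## A Related Work

### A.1 Comparison to the Existing Work

The closest work is Kayal et al. (2025). KeepOne, its unbiasedness and its confidence intervals are theirs, and our counterexample does not affect their result with a generative model. We are not aware of an earlier lower bound for KeepOne. The idea of making a per-step loss $1+O(1/H)$, so that it does not compound, is familiar from Azar et al. (2017). Theorem 1 shows that here it is necessary up to logarithms.

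Khamaru et al. (2021), Lattimore (2023) and Hu and Simchi-Levi (2026b) prove lower bounds for regression under adaptive designs. Theorem 4 borrows from the first two the idea of aligning covariates with past noise to bias a shared coordinate. Those works choose the sampling rule. Here the rule is given, and we must show that it aligns with the noise although its bonus favors balanced designs.

### A.2 Literature Review

Exploration one step at a time also appears in Zanette et al. (2020) and Huang et al. (2022). The first algorithm of Huang et al. uses a recursion like (2), but retains the earlier steps of each episode. Exponential lower bounds for reward-free exploration are known under $Q^\star$-realizability alone (Wang et al., 2020) and with few phases of adaptivity (Barnea et al., 2026). Theorem 1 has a well-specified transition model and a policy update in every episode.

For kernels with additional local structure, Vakili et al. (2024) study reward-free exploration by domain partitioning. Hu and Simchi-Levi (2026a) determine the minimax regret for Sobolev kernels at a fixed horizon.

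## B Finite-Rank Instances

We specify an instance by features $\phi(z)$ with $\|\phi(z)\|^2\le2$, and a signed measure $\mu_h(e)$ for each vector $e$ of an orthonormal basis. We set

$$k(z,z')=\tfrac12\langle\phi(z),\phi(z')\rangle,\qquad P_h(\cdot|z)=\sum_e\langle\phi(z),e\rangle\mu_h(e).$$

At most seven of the measures are nonzero, and their entries lie in $[-1,1]$. Hence $\|P_h(s'|\cdot)\|_{\mathcal H_k}\le4$. In Appendices C and E, each state stands for four identical copies, and transitions choose a copy uniformly. This gives (A1). All computed value functions agree across copies.

Put $\lambda=2\tau^2$ and $\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top$. For a feature vector $\varphi$,

$$\hat PV(\varphi)=\varphi^\top\Lambda^{-1}\sum_i\phi_iV(s_i'),\qquad\sigma(\varphi)=\tau\|\varphi\|_{\Lambda^{-1}}\le1.$$

We use three consequences.

**(F1)** If a basis vector $e$ is stored $j$ times and is orthogonal to all other stored features, then $\sigma(e)=\tau/\sqrt{\lambda+j}$. Also $\hat PV(e)=\sum V(s_i')/(\lambda+j)$, summed over those $j$ transitions.

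**(F2)** Suppose each stored feature either is orthogonal to the basis vectors $e,f_1,\dots,f_K$, or equals $e$ or some $\varphi_a=e+\sqrt{\lambda/R}\,f_a$. Suppose the latter all have next state $s^\circ$. If $\varphi_a$ is stored $j$ times, block inversion gives

$$\sigma^2(\varphi_a)=\frac{\tau^2}{R+j}+\Big(\frac R{R+j}\Big)^2\sigma^2(e).$$

For $\varphi\in\{e,\varphi_a\}$ we have $\hat PV(\varphi)=V(s^\circ)(1-\lambda\varphi^\top\Lambda^{-1}e)$. For $0\le V\le H$, it follows that

$$|\hat PV(\varphi)-V(s^\circ)|\le2H\sigma(\varphi)\sigma(e),\qquad0\le\hat PV(e)\le V(s^\circ).$$

**(F3)** At the target step, KeepOne maximizes $\min\{H,\beta\sigma\}$. Suppose a state has exactly two features, both as in (F1) and used by no other state. A feature whose count exceeds both $(\beta\tau/H)^2$ and the other count is never chosen. So the two counts differ by at most $1+(\beta\tau/H)^2$.

## C Proof of Theorem 1 and Corollary 1

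All inequalities are for $H\ge H_0$. Note that $L>H$.

**Step 1: The instances.** Set

$$\omega=\min\Big\{\frac15,\frac H{3\beta}\Big\},\quad b=\frac{\beta\omega}{\sqrt2},\quad\alpha=H^{-2},\quad R=H^7,\quad T=2\lceil L^{40}\rceil,\quad p_h=\Big(\frac{H+h}{4H}\Big)^2,$$

$$q_0=q_1=0,\qquad q_h=\frac{(1+\omega/2)^{h-2}}{100H^3T}\min\Big\{(1+\omega/2)^{-H},\sqrt{K/N}\Big\}\quad(2\le h\le H).$$

Then $\omega\ge1/(3H)$, $b\in[1/8,H/4]$, $p_h\in[1/16,1/4]$, $q_h\le1/(100H^3T)$ and $K\ge HT$.

The states are the initial hub $u$, a detour $v$, a decoy $w$, the misjudged state $y$, a state $x$ that causes the misjudgment, a sink $o$, and a goal $g$. The actions are $1,\dots,K$. The instance $M_0$ is as follows.

| Pair | Feature | Next-state law at step $h$ |
|---|---|---|
| $(u,1)$, "stay" | $e_{\rm stay}$ | $\delta_u$ |
| $(u,a\ge2)$, "exit" | $e_{\rm exit}$ | $q_h\delta_y+(1-q_h)\delta_v$ |
| $(v,\cdot)$ | $e_v$ | $p_h\delta_w+\alpha\delta_u+\alpha\delta_v+\alpha q_h\delta_x$, remaining mass on $o$ |
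| $(x,\cdot)$ | $e_x$ | $\delta_y$ |
| $(o,\cdot)$, $(g,\cdot)$ | $e_o$ | $\delta_o$ |
| $(w,a)$ | $e_o+\sqrt{\lambda/R}\,f_a$ | $\delta_o$ |
| $(y,1)$ | $(1-\omega)e_o+\omega e_x+\omega e_y$ | $\delta_o$ |
| $(y,a\ge2)$ | $e_o+\frac\omega2e_g$ | $\delta_o$ |

The last three rows are realized by $\mu_h(e_y)=\delta_o-\delta_y$ and $\mu_h(f_a)=\mu_h(e_g)=0$.

The instance $M_1$ differs only in $\mu_{H-1}(e_g)=\delta_g-\delta_o$. There, a pair $(y,a\ge2)$ at step $H-1$ leads to $g$ with probability $\omega/2$. In both instances, the only nonzero rewards are $r_{H-1}(y,1)=\omega/4$ and $r_H(g,\cdot)=1$.

Until Step 6 we work in $M_0$. A pair is *plain* if its state is $u$, $v$ or $o$. A state is *stored* if it is the state of some location $z_i$.

**Step 2: Concentration.** With probability at least $0.9$, the following hold for all $h\le H$ and $j,n\le N$.

- **(E1)** Among the first $j$ transitions stored at step $h$ with feature $e_{\rm exit}$, the count of each next state is within $\sqrt{jL}$ of its mean. The same holds for $e_v$.
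- **(E2)** Let $n_h(s)$ count how often $s$ is stored at step $h$ in the first $n$ rounds, and let $\bar n_h(s)$ be the sum of the corresponding conditional probabilities. Then $|n_h(s)-\bar n_h(s)|\le\sqrt{nL}$ and $n_h(s)\ge\bar n_h(s)/2-L$.
- **(E3)** Let $Z_{h,i}$ be $\sigma_{h,i-1}$ at the pair stored in round $i$ if that pair is plain, and zero otherwise. Then $\sum_{i\le n}\mathbb E[Z_{h,i}\mid\text{past}]\le\sum_{i\le n}Z_{h,i}+\sqrt{nL}$.
- **(E4)** No episode in the first $HT$ rounds visits $x$ or $y$.

Here the past includes the choice of the current policy. The statements (E1)–(E3) comprise $O(HN)$ inequalities, each failing with probability at most $2e^{-L/2}$. This follows from the Azuma–Hoeffding inequality and, for the second part of (E2), from the supermartingale $\exp(\bar n_h(s)/2-n_h(s))$. The event (E4) fails with probability at most $H^3Tq_H\le0.01$. We assume (E1)–(E4) from now on.

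**Step 3: The MDP that the explorer perceives.** Fix the data after $n$ rounds and a target $m$. Let $\bar M$ be $M_0$ truncated at step $m$, except that $(y,1)$ has next-state law $\omega\delta_y+(1-\omega)\delta_o$. Give it the rewards

$$\bar r_h(y,1)=b,\qquad\bar r_h(y,a\ge2)=\frac b2,\qquad\bar r_h(w,a)=\frac{\beta\tau}{\sqrt{R+n_h(w,a)}}\le1,$$

and zero elsewhere, where $n_h(w,a)$ is the stored count of $(w,a)$. Bars denote quantities in $\bar M$. Its values are at most $1+b/(1-\omega)\le H$.

Define $\eta_h(z)=\sigma_{h,n}(z)$, except that $\eta_h=\sigma_{h,n}(o)$ at state $w$ and $\eta_h=\sigma_{h,n}(o)+\sigma_{h,n}(x)$ at state $y$.

**Lemma 1.** *Suppose $y$ is not stored at steps $1,\dots,m$. For $h\le m$ and the functions in (2),*

$$\big|\hat P_{h,n}V_{h+1}+\beta\sigma_{h,n}-\bar r_h-\bar P_hV_{h+1}\big|\le L^3\eta_h.\tag{3}$$

*If $\pi$ is greedy for (2) and $\pi^\circ$ is optimal in $\bar M$, then*

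$$\bar V_1^\star(u)-\bar V_1^\pi(u)\le L^3\Big(\bar{\mathbb E}_\pi\sum_{h\le m}\eta_h+\bar{\mathbb E}_{\pi^\circ}\sum_{h<m}\eta_h\Big).\tag{4}$$

*Proof.* At $u$, $v$ and $x$, (F1) and (E1) bound the regression error by $H(7\sqrt L/\tau+\sqrt2)\sigma$. The bonus is at most $H^2\sigma$. At $o$, $g$ and $w$, apply (F2). At $y$, the directions $e_y$ and $e_g$ are unobserved, so

$$\hat PV(y,1)=(1-\omega)\hat PV(o)+\omega\hat PV(x),\qquad\sigma^2(y,1)=(1-\omega)^2\sigma^2(o)+\omega^2\sigma^2(x)+\omega^2/2.$$

For $a\ge2$, similarly, $\hat PV(y,a)=\hat PV(o)$ and $\sigma^2(y,a)=\sigma^2(o)+\omega^2/8$. These facts give (3).

Backward induction along $\pi$ gives $V_1(u)\le\bar V_1^\pi(u)+L^3\bar{\mathbb E}_\pi\sum_{h\le m}\eta_h$. Projection preserves these upper bounds because they are nonnegative.

Backward induction along $\pi^\circ$ gives $V_1(u)\ge\bar V_1^\star(u)-L^3\bar{\mathbb E}_{\pi^\circ}\sum_{h<m}\eta_h$. Projection preserves these lower bounds because they are at most $H$. Step $m$ contributes no error here, since $\beta\sigma_{m,n}\ge\bar r_m$. ∎

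**Step 4: The perceived optimum exits too early.** For $m\ge3$, call a policy *on course* if its first exit is at step $m-2$ with probability one. In $M_0$, such a policy is at $v$ or $y$ at step $m-1$. It is therefore never at $y$ at step $m$.

For $1\le h\le m-2$, put $G_h=p_{h+1}\max_a\bar r_{h+2}(w,a)$.

**Lemma 2.** *Suppose $q_2b\le G_1/2$, and $G_h\le(1-\frac1{4H})G_{m-2}$ for $h<m-2$. Then every deterministic Markov policy that is off course loses at least $G_{m-2}/(80H)$ in $\bar M$.*

*Proof.* Let $E_h$ be the optimal value of exiting at step $h$, and let $E^\star=\max_hE_h$. Never exiting has value zero, and

$$E_m=0,\qquad E_{m-1}=q_{m-1}b,\qquad E_{m-2}=q_{m-2}(1+\omega)b+(1-q_{m-2})G_{m-2}.$$

Hence $E_{m-1}\le E_{m-2}-G_{m-2}/2$. For $m\ge4$ this uses $q_{m-1}=(1+\omega/2)q_{m-2}$. For $m=3$ it uses $q_2b\le G_1/2$.

Put $X=q_{m-2}(1+\omega)b+G_{m-2}$, so that $(1-\alpha)X\le E_{m-2}\le X$. The optimal value is at most $E^\star$ at $u$, and at most $b/(1-\omega)$ at $x$ and $y$. Also $\bar V^\star_{h+1}(v)\le E_h/(1-q_h)\le2E^\star$. For $h\le m-3$ we obtain

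$$E_h\le\frac{(q_h+\alpha q_{h+1})b}{1-\omega}+G_h+3\alpha E^\star\le\Big(1-\frac1{13H}+2\alpha\Big)X+3\alpha E^\star.$$

The second inequality uses $q_h\le q_{m-2}/(1+\omega/2)$ and $(1-\omega^2)(1+\omega/2)\ge1+\omega/4\ge1+\frac1{12H}$.

It follows that $E^\star\le X$, and then that $E_{m-2}-E_h\ge(\frac1{13H}-6\alpha)X\ge G_{m-2}/(20H)$. Finally, an off-course policy makes its first deviation at a copy of $u$ that it reaches with probability at least $1/4$. ∎

**Step 5: The algorithm stays on course.**

**Lemma 3.** *For every $m$, the state $y$ is never stored at step $m$. If $m\ge3$, target $m$ is on course in every round after round $mT$. For $mT\le n\le N$ and every plain pair $z$ reachable at step $m$,*

$$\sigma_{m,n}(z)\le L^5/\sqrt n,\qquad q_{m-1}\sigma_{m,n}(x)\le L^5/\sqrt n.\tag{5}$$

*Proof.* We use induction on $m$.

*Base cases.* At step 1 only $u$ occurs. By (F3), $\sigma_{1,n}\le2H/\sqrt n$ there for $n\ge T/2$.

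At step 2 only $u$ and $v$ occur. For $n\ge2T$, one of their three features is stored at least $n/3$ times. Consider the last round in which it is stored. Its bonus is then at most $2H^3/\sqrt n$, and the error (3) at step 1 is at most $4L^4/\sqrt n$. Step 1 leads deterministically to $u$ or $v$. Greediness therefore gives $\min\{H,\beta\sigma_2\}\le10L^4/\sqrt n<H$ for all three features. Since $\beta\ge1$ and uncertainties decrease, (5) follows.

Now let $m\ge3$ and $n\ge(m-1)T$. Assume the lemma for smaller steps. If $n>mT$, assume also that target $m$ was on course in rounds $mT+1,\dots,n$, and that (5) held at times $mT,\dots,n-1$. Together with (E4), this shows that $y$ is not stored at steps $1,\dots,m$. Let $\pi$ be the policy for target $m$ in round $n+1$.

*The errors are small.* Under any policy, $\bar M$ is in $\{x,y\}$ at step $h$ with probability at most $\sum_{j<h}q_j\le Hq_{h-1}$. So (5) at step $h$ implies $\bar{\mathbb E}\eta_h\le2L^6/\sqrt n$. By (4),

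$$\bar V_1^\star(u)-\bar V_1^\pi(u)\le\frac{4(m-1)L^9}{\sqrt n}+L^3\,\bar{\mathbb E}_\pi\eta_m.\tag{6}$$

*The margin is large.* Fix $3\le h\le m$. An on-course episode with target $h$ stores $w$ with probability $p_{h-1}(1-q_{h-2})$. By (E2),

$$|n_h(w)-p_{h-1}n|\le HT+q_Hn+\sqrt{nL}.$$

After round $hT$, the bonuses at $w$ are below $H$, by (F2) and (5). Each later stored visit then uses a least-sampled action. Thus $j_h=\min_an_h(w,a)$ satisfies $Kj_h\le n_h(w)\le HT+K(j_h+1)$. Since $K\ge HT$,

$$|j_h-p_{h-1}n/K|\le3+q_Hn/K+\sqrt{L/K}\,(1+n/K)\le H^{-2}(R+p_{h-1}n/K).$$

Consequently, for $h\le m-2$, the quantity $G_h$ lies within a factor $1\pm H^{-2}$ of $F(p_{h+1})$, where $F(p)=\beta\tau p/\sqrt{R+pn/K}$.

The function $F(p)/\sqrt p$ is nondecreasing, and $\sqrt{p_{h+1}/p_{m-1}}\le1-\frac1{2H}$ for $h<m-2$. This gives $G_h\le(1-\frac1{4H})G_{m-2}$ for $h<m-2$. Moreover $G_h\ge L^{-5}\min\{1,\sqrt{K/n}\}\ge2q_2b$ for all $h\le m-2$. Lemma 2 applies, so an off-course policy loses at least

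$$\Delta_n=L^{-7}\min\{1,\sqrt{K/n}\}\ge L^{13}/\sqrt n.\tag{7}$$

*Rounds with $(m-1)T\le n<mT$.* Here $\Delta_n=L^{-7}$. If $\pi$ is off course, (6) gives $\bar{\mathbb E}_\pi\eta_m\ge L^{-10}/2$.

The MDPs $\bar M$ and $M_0$ agree until they enter $\{x,y\}$, which has probability at most $1/T$. Also, $o$ is at least as likely as $w$ at step $m$, because $w$ is entered only from $v$. Hence $\bar{\mathbb E}_\pi\eta_m\le2\,\mathbb E[Z_{m,n+1}\mid\text{past}]+2/T$. Each off-course round therefore has $\mathbb E[Z_{m,n+1}\mid\text{past}]\ge L^{-10}/5$.

There are four plain features, and each has $\sigma\le\min\{1,\tau/\sqrt j\}$ after being stored $j$ times. By (E3), the conditional expectations over the first $mT$ rounds sum to at most

$$4(1+2\tau\sqrt{HT})+\sqrt{HTL}\le L^2\sqrt T.$$

So at most $5L^{12}\sqrt T\le T/2$ of these $T$ rounds are off course.

*Rounds with $n\ge mT$.* At least $n-mT+T/2\ge n/(2H)$ rounds so far were on course. Each stores each of $u,v,o$ with probability at least $\alpha/2$. By (E2) and (F3), every plain feature has count at least $n/(20H^3)$. This proves the first part of (5).

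For the second part, write $q=q_{m-1}$ and note that $\bar n_m(x)\ge qn/(4H^3)$. If $\bar n_m(x)\ge4L$, then (E2) gives $n_m(x)\ge\bar n_m(x)/4$, and so $q\sigma_{m,n}(x)\le4H^{5/2}/\sqrt n$. Otherwise $q\le16LH^3/n$, and $q\sigma_{m,n}(x)\le\sqrt q\le4L^2/\sqrt n$.

With (5) established at time $n$, the right side of (6) is at most $4L^{10}/\sqrt n<\Delta_n$. Hence $\pi$ is on course and does not store $y$. This completes both inductions. ∎

**Step 6: No planner can succeed.** By (E4) and Lemma 3, the state $y$ is visited at step $H-1$ only by target $H$, and only after round $HT$. In those rounds, (F2) and (5) bound both $\hat P_{H-1,n}V_H(o)\geq 0$ and $\beta\sigma_{H-1,n}(o)$ by $L^7/\sqrt T$. Since $\hat P_{H-1,n}V_H(x)\ge0$,

$$Q_{H-1}(y,1)\ge b>b/2+2L^7/\sqrt T\ge Q_{H-1}(y,a)\qquad(a\ge2).$$

The algorithm thus never plays a pair at which $M_0$ and $M_1$ differ. We can couple the two runs, and the planner's randomness, so that they return the same policy with probability at least $0.9$.

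Let $\rho\ge q_{H-2}$ be the largest probability of being at $y$ at step $H-1$. The optimal values in $M_0$ and $M_1$ are $\rho\omega/4$ and $\rho\omega/2$. The two values of any one policy sum to at most $\rho\omega/2$. Its error in one of the instances is therefore at least

$$\frac{q_{H-2}\,\omega}8\ge L^{-45}\min\big\{1,(1+\omega/2)^H\sqrt{K/N}\big\}.$$

So one instance suffers this error with probability at least $0.45$. The theorem follows from $(1+\omega/2)^H\ge e^{\omega H/3}$ and $\omega H\ge\frac15\min\{H,H^2/\beta\}$. ∎

**Proof of Corollary 1.** Take $K=\lceil L^{45}\rceil$. If $\log N\le H^{2/3}$ and $H$ is large, then $L\le H^2$ and $\beta\in[1,H^2]$. Also $\min\{H,H^2/\beta\}\ge c_1H^{2/3}$ for some $c_1=c_1(C_0,\tau,\delta)>0$. With $c=\min\{1,2c_1/15\}$, the outer minimum in Theorem 1 equals 1. ∎

## D Proof of Theorem 2

Assume $\mathcal E(\beta_0)$ and put $\theta=\beta_0/\beta\le1/2$. Fix the data after $n$ rounds. For a policy $\pi$, define the truncated total bonus by $W^{\pi,m}_{m+1}=0$ and

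$$W_h^{\pi,m}(s)=\min\big\{H,\ [\beta\sigma_{h,n}+P_hW_{h+1}^{\pi,m}](s,\pi_h(s))\big\}.$$

Let $w_{m,n}=\sup_\pi W_1^{\pi,m}(s_1)$, with $w_{0,n}=0$.

**Step 1.** The argument of $\Pi$ in (2) lies between $P_hV_{h+1}+(1-\theta)\beta\sigma_{h,n}$ and $P_hV_{h+1}+(1+\theta)\beta\sigma_{h,n}$. Let $\pi$ be greedy for target $m$, and let $\pi'$ be any policy. Backward induction gives

$$(1-\theta)W_h^{\pi',m}\le V_h\le(1+\theta)W_h^{\pi,m}.$$

**Step 2.** For $t'\ge0$ we have $\min\{H,t+t'\}\le\min\{H,t\}+t'$. A second backward induction gives

$$W_1^{\pi,m}(s_1)\le W_1^{\pi,m-1}(s_1)+\beta Y_{m,n},\qquad Y_{m,n}=\mathbb E_\pi\sigma_{m,n}(s_m,a_m).$$

Combining the two steps, $w_{m,n}\le\frac{1+\theta}{1-\theta}(w_{m-1,n}+\beta Y_{m,n})$. Since $\frac{1+\theta}{1-\theta}\le e^{3\theta}$ and $w_{H,n}$ is nonincreasing in $n$,

$$w_{H,N}\le\frac{e^{3\theta H}\beta}N\sum_{m=1}^H\sum_{n=0}^{N-1}Y_{m,n}.$$

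**Step 3.** The quantity $Y_{m,n}$ is the conditional mean of the uncertainty at the pair $z_{m,n+1}$, which is stored. The elliptical potential lemma (Srinivas et al., 2010) states that $\sum_{n<N}\sigma_{m,n}^2(z_{m,n+1})\le2\Gamma(N)/\log(1+\tau^{-2})$. By Cauchy–Schwarz and Azuma–Hoeffding, with probability at least $1-\delta$, for all $m$,

$$\sum_{n<N}Y_{m,n}\le\sqrt{\frac{2N\Gamma(N)}{\log(1+\tau^{-2})}}+\sqrt{2N\log(H/\delta)}.$$

**Step 4.** Now let $V_h$ and $\pi$ be computed by the planner. Backward induction gives $V_h\ge V_h^\star$. Along $\pi$,

$$V_h-V_h^\pi\le\min\{H,\ 2\beta\sigma_{h,N}+P_h(V_{h+1}-V_{h+1}^\pi)\}.$$

Hence $\mathrm{Gap}\le2w_{H,N}$, which proves the theorem. ∎

## E Proof of Theorem 3

Let $\beta_1=H^2/(720\log L)$. Since $\log L=O(\log H)$, we have $\beta_1\ge4H$. If $\beta\le\beta_1$, Theorem 1 gives

$$\mathrm{Gap}\ge\min\{L^{-45},L^3\sqrt{K/N}\}\ge H^3\sqrt{K/N}.$$

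Suppose $\beta>\beta_1$, and put $A=H\beta\tau\sqrt{K/N}\le1$. Use an initial state $u$ and absorbing states $o$ and $w$, with $\phi(o,\cdot)=e_o$ and $\phi(w,a)=e_w+f_a$. Action 1 at $u$ has feature $e_1$ and leads to $o$. The other actions at $u$ have feature $e_2$ and lead to $o$ or $w$ with equal probability. The only nonzero reward is $r_1(u,1)=A/50$.

Both $\lambda$ and $(\beta\tau/H)^2$ are at most $N/K$. By (F3), each of $e_1,e_2$ is stored at least $N/4$ times at step 1. By Hoeffding's inequality, with probability at least $0.9$, the state $o$ is stored at least $N/4$ times at every later step, and at least a third of the stored transitions from $e_2$ lead to $w$. On this event, (F1) gives

$$Q_1(u,1)\le A/50+2H\beta\tau/\sqrt N=A/50+2A/\sqrt K<A/24.$$

At each step, some action at $w$ is stored at most $N/K$ times. By (F2) with $R=\lambda$, it has $\sigma\ge\tau\sqrt{K/(2N)}$. Its value before projection is at least $V_{h+1}(w)+(\beta-2H)\sigma\ge V_{h+1}(w)+\beta\sigma/2$. Therefore $V_2(w)\ge A/6$, and $Q_1(u,2)\ge V_2(w)/4\ge A/24$.

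The planner does not choose action 1. Its error is $A/50\ge cH^3\sqrt{K/N}/\log H$. ∎

## F Proof of Theorem 4

Constants $c,C>0$ may depend on $\tau$ and $p$, and limits are as $N\to\infty$.

**Step 1: The instance.** Put

$$K=\lfloor N^{1/p}\rfloor,\qquad\nu=N/K\ge\sqrt N,\qquad\ell=\log N,\qquad R=\nu\ell^4,\qquad t_0=\lceil R\ell\rceil.$$

The states are $u$ and $o=s_1$, and every transition is uniform on them. The actions are $\star$ and the pairs $(i,a)$ with $i\le K$ and $a=\pm1$. With $\psi=e_0+\sqrt{\lambda/N}\,e_1$, the features are

$$\phi(o,\cdot)=e_0,\qquad\phi(u,(i,a))=\psi+a\sqrt{\lambda/R}\,f_i,\qquad\phi(u,\star)=\psi_\star=e_0+\tfrac12\sqrt{\lambda/R}\,e_1.$$

Only $\mu_h(e_0)$ is nonzero, and (A1) holds. The kernel is the sum of a rank-two kernel and a rank-$K$ kernel with diagonal at most $\tau^2/R$. Under any probability measure, its $(j+2)$-th eigenvalue is thus at most $\tau^2/(Rj)\le\tau^2j^{-p}$ for $j\le K$, and zero afterwards. Also $\Gamma(N)=O(K\ell)$.

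The nonzero rewards are $r_3(u,\cdot)=1$ and $r_2(u,\star)=2\epsilon$, where $\epsilon=N^{1/p-1/2}/\ell^8$. It suffices to show that the planner avoids $\star$ at state $u$ and step 2.

**Step 2: Regression formulas.** Consider the step-2 data after $t$ episodes. Let $\xi_j=1$ if the next state in episode $j$ is $u$, and $\xi_j=-1$ otherwise. Over the episodes that play index $i$ at $u$, let $n_i$, $A_i$ and $S_i$ be the sums of $1$, $a_j$ and $a_j\xi_j$. Let $t_o$ and $t_\star$ count the features $e_0$ and $\psi_\star$. Let $\zeta$ be the projection of $\sum_j\phi_j\xi_j$ onto the span of $e_0,e_1$.

Eliminating the coordinates $f_i$ from $\Lambda$ leaves the Schur complement

$$M=\lambda I+t_oe_0e_0^\top+t_\star\psi_\star\psi_\star^\top+t'\psi\psi^\top,\qquad t'=\sum_i\Big(n_i-\frac{A_i^2}{R+n_i}\Big)\in[0,t].$$

Put $J=\sum_i\frac{A_iS_i}{R+n_i}$, $\chi=1-\frac{aA_i}{R+n_i}$ and $v=\psi^\top M^{-1}\psi$. Let $\hat\xi$ and $\hat1$ be the ridge fits of the responses $\xi_j$ and $1$. Then

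$$\hat\xi(i,a)=\frac{aS_i}{R+n_i}+\chi\,\psi^\top M^{-1}(\zeta-J\psi),\qquad\hat\xi(\star)=\psi_\star^\top M^{-1}(\zeta-J\psi),$$

$$\hat1(i,a)=1-\lambda\chi\,\psi^\top M^{-1}e_0,\qquad\hat1(\star)=1-\lambda\psi_\star^\top M^{-1}e_0,$$

$$\sigma^2(i,a)=\tau^2\Big(\frac1{R+n_i}+\chi^2v\Big),\qquad\sigma(\star)=\tau\|\psi_\star\|_{M^{-1}}.$$

Along its own plays, each $S_i$ is a simple random walk. With probability $1-o(1)$, the following hold for all $t_0\le t\le N$:

- Each state occurs at least $t/3$ times at each of steps 2 and 3.
- $|S_i|\le C\sqrt{n_i\ell}$ for all $i$.
- For each of the three projected features $e_0,\psi,\psi_\star$, the sum of the corresponding $\xi_j$ is at most $C\sqrt{n\ell}$ in absolute value, where $n$ is its count.

We assume these bounds, and allow arbitrary actions in the first $t_0$ episodes.

**Step 3: The explorer follows the noise.** Let $t\ge t_0$, and assume inductively that $t_\star\le t_0$. Since $M\succeq\lambda I+\frac t3e_0e_0^\top$,

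$$\|e_0\|^2_{M^{-1}}\le\frac3t,\qquad v\le\frac4t,\qquad\|\psi_\star\|_{M^{-1}}^2\le\frac{1+o(1)}{4R},\qquad\|\zeta\|_{M^{-1}}\le C\ell.$$

Also $|J|\le Ct\sqrt{\ell/R}$, because $\sqrt{n_i}/(R+n_i)\le R^{-1/2}$. Therefore

$$|\psi^\top M^{-1}(\zeta-J\psi)|\le C\sqrt{\ell/R},\qquad|\hat\xi(i,a)|\le C\sqrt{\ell/R},\qquad|\hat\xi(\star)|\le C\sqrt{N\ell}/R=o(1).\tag{8}$$

Put $B=\beta\tau/\sqrt R=o(1)$. The variance formulas also hold at step 3, where some index has count at most $\nu=o(R)$. So $V_3(u)=(1+o(1))B$ and $V_3(o)=o(B)$. The responses at step 2 are thus $U+U'\xi_j$ with $U,U'=(\frac12+o(1))B$.

Write $g(n)=\sqrt{v+1/(R+n)}$. Using $|\chi-1|\le n_i/(R+n_i)$, we obtain

$$Q_2(u,(i,a))=Q^0+\beta\tau g(n_i)+\frac{U'aS_i}{R+n_i}+\frac{Bn_i}{R+n_i}\,O\!\left(\sqrt{\frac\ell R}+\frac{v\sqrt R}{g(n_i)}\right).\tag{9}$$

Here $Q^0=(\frac12+o(1))B$ does not depend on $(i,a)$. The last bracket is $o(1)$, since $g\ge\sqrt v$ and $vR\le4/\ell$. In particular, the projection $\Pi$ is inactive. We draw three conclusions.

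1. A least-sampled index has value $(\frac32+o(1))B$, while $Q_2(u,\star)\le(1+o(1))B$. So $\star$ is not played, and the induction continues.

2. If $n_i\ge3\nu$ and $n_j\le\nu$, then $\beta\tau(g(n_j)-g(n_i))\ge cBn_i/(R+n_i)$. The last two terms of (9), for both indices, are $o(Bn_i/(R+n_i))$. So after episode $t_0$, only indices with $n_i<3\nu$ are played.

3. If $t\ge N/\ell$ and $n_i<3\nu$, then $n_i$ times the bracket in (9) is $O(\nu\sqrt{\ell/R}+\nu R\ell/N)$. This is $o(\sqrt\nu)$ because $p<3$. Comparing the two signs, the chosen action satisfies $aS_i\ge|S_i|-o(\sqrt\nu)$.

**Step 4: The correlations accumulate.** Playing $(i,a)$ increases $A_iS_i$ by $aS_i^{\rm old}+A_i^{\rm new}a\xi$.

The second terms are martingale differences. Stop their sum if any count exceeds $t_0$, which does not occur on our event. By Azuma–Hoeffding, the sum is $O(t_0\sqrt{N\ell})=o(N\sqrt\nu)$ with probability $1-o(1)$.

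The first terms, summed up to episode $N/\ell$, are $O(t_0^{3/2}\sqrt\ell+N\sqrt{\nu/\ell})=o(N\sqrt\nu)$. After that episode there are at least $N/4$ plays, each contributing at least $|S_i|-o(\sqrt\nu)$.

For a fixed $c_0>0$, consider the pairs $(i,j)$ with $j<3\nu$ for which the $i$-th walk, extended independently if necessary, is within $c_0\sqrt\nu$ of zero after $j$ steps. Their expected number is $O(c_0N)$. For small $c_0$, Markov's inequality bounds it by $N/8$ with probability at least $0.95$. On this event, $\sum_iA_iS_i\ge cN\sqrt\nu$ at time $N$.

Indices with $n_i>3\nu+1$ were played only in the first $t_0$ episodes. Hence

$$\Big|RJ-\sum_iA_iS_i\Big|\le\sum_i\frac{n_i|A_iS_i|}{R+n_i}\le C\ell^{-4}N\sqrt{\nu\ell}+Ct_0^{3/2}\sqrt\ell=o(N\sqrt\nu).$$

We conclude that $J\ge cN\sqrt\nu/R$.

**Step 5: The planner is misled.** At time $N$, we have $\det M\le M_{00}M_{11}\le CN\ell$. Also

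$$(\det M)\,e_1^\top M^{-1}\psi=\sqrt{\lambda/N}\,M_{00}-M_{01}\ge\sqrt{\lambda/N}\,t_o-\sqrt{\lambda/R}\,t_0\ge c\sqrt N.$$

Since $|e_0^\top M^{-1}\psi|\le4/N$, it follows that $\psi_\star^\top M^{-1}\psi\ge c/(\ell\sqrt{RN})$. Therefore

$$\hat\xi(\star)\le\frac{C\ell}{\sqrt R}-\frac{cN\sqrt\nu}{R\,\ell\sqrt{RN}}\le-c\,\ell\,\epsilon.$$

In planning, the responses at step 2 are $U+U'\xi_j$ with $U,U'=\frac12+o(1)$, and the projection is again inactive. Compare $\star$ with a least-sampled action $(i,a)$. The bonus of $\star$ is smaller. By (8) and the formulas for $\hat1$, both $\hat\xi(i,a)$ and $\hat1(\star)-\hat1(i,a)$ are $o(\epsilon)$. Thus

$$Q_2(u,\star)-Q_2(u,(i,a))\le2\epsilon+o(\epsilon)-c\,\ell\,\epsilon<0.$$

The planner avoids $\star$, so $\mathrm{Gap}=\epsilon$. This holds with probability at least $0.95-o(1)\ge0.9$. ∎
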